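# Nesting arithmetic and harmonic means in Newton's method for solving nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Harmonic-Simpson-Newton method places a harmonic mean of derivatives inside an arithmetic mean. Its order is three, which either mean gives alone. This paper asks what nesting the two means can gain. We consider methods for systems of arbitrary size that use one function value and $r$ rounds of Jacobian evaluations. A round may contain any finite number of Jacobians, and the weights are real constants of either sign. Harmonic means alone obey the known Runge–Kutta barrier $r+1$. We prove that arithmetic means alone cannot exceed order $2+r(r-1)/2$, whereas the maximal order with nested means is exactly $2^r$. This order is attained by linear combinations of Harmonic-Simpson steps with variable nodes and weights. With complex nodes it is attained by nested unweighted means. For two rounds, real nodes and positive weights, order four is impossible.

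**Keywords:** Nonlinear systems, Newton's method, Harmonic mean, Nested means, Order barrier.

## I. Introduction

Many computations end with the task of finding a simple zero $\alpha$ of a system

$$F(x)=0, \tag{1}$$

where $F:D\subseteq\mathbb R^d\to\mathbb R^d$ is smooth ($C^\infty$) on an open set $D$ and $F'(\alpha)$ is invertible. Newton's method, which has order two, replaces an approximation $x$ by

$$x^*=x-F'(x)^{-1}F(x). \tag{2}$$

The order can be raised, without a second value of $F$, by putting a mean of several derivatives in place of $F'(x)$. Weerakoon and Fernando [1] reached order three with the arithmetic mean, and Hasanov et al. [2] with Simpson's rule. Özban [3] and Homeier [4] reached it with the harmonic mean. Frontini and Sormani [5] carried the quadrature variants over to systems. Graça and Lima [6] applied quadrature rules recursively to a single equation and gained one order at each level. Kizner [7] used Runge–Kutta formulas, which amount to weighted harmonic means. These gain at most one order per sequential stage, as shown by Jackson and Nørsett [8], and van der Houwen and Sommeijer [9] attained that rate. Jarratt [10] obtained order four from two derivatives. Brent [11] obtained order $2n$ from $n$ derivatives for a single equation, using interpolation rather than means.

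Jayakumar and Kalyanasundaram [12] put one kind of mean *inside* the other. Their Harmonic-Simpson-Newton method has order three, and they suggest extending it to several variables. It is natural to ask whether such nesting can do anything that neither mean does alone.

In this paper we show that the gain is exponential. We allow constant real weights and $r$ rounds of finitely many Jacobians, and we require the order to hold in every dimension. The maximal orders for harmonic, arithmetic and nested means then satisfy

$$p_H(r)=r+1,\qquad r+1\le p_A(r)\le 2+\frac{r(r-1)}2,\qquad p_N(r)=2^r. \tag{3}$$

The first equality is the Runge–Kutta barrier, and the lower bound on $p_A$ comes from the recursion of [6]. Jarratt's method turns out to attain $p_N(2)$. To our knowledge, the upper bound on $p_A$ and the attainment of $2^r$ by means are new for $r\ge3$.

Section II defines the class of methods, and Section III places the known variants in it. Section IV constructs the new method, proves (3) and examines the role of negative weights. Examples follow in Section V and a discussion in Section VI.

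## II. Definitions

**Definition 2.1:** Let $w_1,\dots,w_m$ be real numbers with sum 1. The *arithmetic* and *harmonic means* of matrices $M_1,\dots,M_m$ with these weights are

$$\sum_i w_iM_i\qquad\text{and}\qquad\Big(\sum_i w_iM_i^{-1}\Big)^{-1}.$$

A *nested mean* is any finite composition of these operations. We write $H(A,B)=2(A^{-1}+B^{-1})^{-1}$.

**Definition 2.2:** An *$r$-round method* evaluates $F$ only at $x$. In round 1 it evaluates $F'(x)$. In each of the rounds $2,\dots,r$ it evaluates $F'$ at finitely many *nodes*

$$x-\tau M^{-1}F(x). \tag{4}$$

Each node has its own real number $\tau$ and its own nested mean $M$ of Jacobians from earlier rounds. The new iterate is

$$x^+=x-M^{-1}F(x), \tag{5}$$

where $M$ is a nested mean of Jacobians from all $r$ rounds. The formulas, including all weights and numbers $\tau$, are independent of $d$, $F$ and $x$. The method is *purely arithmetic* if every mean in it is arithmetic, and *purely harmonic* if every mean is harmonic.

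For $x$ near $\alpha$, all these means are close to $F'(\alpha)$, so the method is well defined.

**Definition 2.3:** A method has *order at least $p$* if $\|x^+-\alpha\|=O(\|x-\alpha\|^p)$ as $x\to\alpha$, for every $d$, every smooth $F$ and every simple zero $\alpha$. The largest orders of purely harmonic, purely arithmetic and arbitrary $r$-round methods are denoted by $p_H(r)$, $p_A(r)$ and $p_N(r)$.

## III. Known Variants of Newton's Method

Put $D_\tau=F'(x+\tau(x^*-x))$. A two-round method is described by the mean $M$ in (5).

**Arithmetic mean, midpoint and Simpson variants (AN, MN, SN):** These purely arithmetic methods [1, 3, 2] use, respectively,

$$M=\tfrac12(D_0+D_1),\qquad M=D_{1/2},\qquad M=\tfrac16(D_0+4D_{1/2}+D_1).$$

The recursive methods of [6] are purely arithmetic methods with more rounds.

**Harmonic mean variant (HN):** Here $M=H(D_0,D_1)$ [3, 4]. Every purely harmonic method is an explicit Runge–Kutta step of length one for $y'=-F'(y)^{-1}F(x)$, $y(0)=x$.

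**Harmonic-Simpson-Newton method (HSN):** The method of [12] uses the nested mean

$$M=\tfrac13H(D_0,D_1)+\tfrac23D_{1/2}. \tag{6}$$

For a single equation $f(x)=0$, its error is $e^+=\frac23c_2^2e^3+O(e^4)$. Here $e=x-\alpha$, $e^+=x^+-\alpha$ and $c_k=f^{(k)}(\alpha)/(k!f'(\alpha))$.

**Jarratt's method:** The fourth order formula of [10] can also be written with a nested mean, provided one negative weight is admitted:

$$M=H\big(D_0,\ \tfrac32D_{2/3}-\tfrac12D_0\big).$$

## IV. Nested Mean Methods and Their Analysis of Convergence

We first normalize the problem. Put

$$G(v)=F'(x)^{-1}\big(F(x+v)-F(x)\big),\qquad u=-F'(x)^{-1}F(x),\qquad J=G'.$$

Then (1) becomes $G(v)=u$. We call a smooth map with $G(0)=0$ and $G'(0)=I$ *normalized*.

Both means commute with left multiplication by an invertible matrix. In the variable $v$, the nodes are therefore $\tau M^{-1}u$ and the step is $\Psi(u)=M^{-1}u$, where the means are now formed from values of $J$. The exact step is given by the local inverse $\sigma$ of $G$. We write its Taylor series as

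$$\sigma(u)=\sigma_1+\sigma_2+\cdots,$$

where $\sigma_n$ is homogeneous of degree $n$ in $u$. All series below are Taylor series, and their convergence is not needed. If $J(\tau u)=I+\sum_{j\ge1}\tau^jX_j$, substitution in $G(\sigma(u))=u$ gives

$$\sigma(u)=u-\tfrac12X_1u+\big(\tfrac12X_1^2-\tfrac13X_2\big)u+O(\|u\|^4). \tag{7}$$

**Lemma 4.1:** A method has order at least $p$ if and only if $\Psi(u)-\sigma(u)=O(\|u\|^p)$ for every normalized $G$.

**Proof.** Write $G_x,u_x$ for the data at $x$, and $E(G;u)=\Psi(u)-\sigma(u)$. Then $x^+-\alpha=E(G_x;u_x)$ and $u_x=\alpha-x+O(\|x-\alpha\|^2)$. The function $E(G_x;u)$ is jointly smooth in $(x,u)$, so Taylor's theorem gives sufficiency.

Conversely, let $q$ be the least degree in which $E(G;\cdot)$ has a nonzero Taylor term $E_q(G;\cdot)$ for some $G$. Choose $u_0$ with $E_q(G;u_0)\ne0$. For $F=G$, $\alpha=0$ and $x=-hu_0$, the error is $h^qE_q(G;u_0)+O(h^{q+1})$. Hence the order is at most $q$. ∎

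The new method comes from averaging the Jacobian over *chords* of the curve $t\mapsto\sigma(tu)$. Let

$$A^*(\xi,\eta)=\int_0^1J\big(\theta\sigma(\xi u)+(1-\theta)\sigma(\eta u)\big)\,d\theta .$$

By the fundamental theorem of calculus, $A^*(\xi,\eta)\big(\sigma(\xi u)-\sigma(\eta u)\big)=(\xi-\eta)u$. Therefore

$$A^*(\xi,\eta)^{-1}u=\frac{\sigma(\xi u)-\sigma(\eta u)}{\xi-\eta}=\sum_{i,j\ge0}\sigma_{i+j+1}\,\xi^i\eta^j. \tag{8}$$

On the left, the coefficient of $\xi^i\eta^j$ involves the curve only up to degree $\max(i,j)$. On the right, it is the term of degree $i+j+1$. This is what doubles the order.

Let $N=2^r$. Fix distinct $t_1,\dots,t_N\in(0,1]$, and let $\sum_i\ell_{a,i}t^i$ be the Lagrange basis polynomial of $t_a$. Thus

$$\sum_a\ell_{a,i}\,t_a^m=\delta_{im}\qquad(0\le i,m<N). \tag{9}$$

Let $\theta_g,w_g$ be the nodes and weights of the $N/2$-point Gauss rule on $[0,1]$.

Start with $s_1=-F'(x)^{-1}F(x)$. For $p=2,4,\dots,N/2$ in turn, put $z_a=\sum_{n<p}t_a^ns_n$ and compute

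$$A_{ab}=\sum_gw_gF'\big(x+\theta_gz_a+(1-\theta_g)z_b\big),\qquad s_{p+j}=-\sum_{a,b}\ell_{a,p-1}\,\ell_{b,j}\,A_{ab}^{-1}F(x)\quad(0\le j<p). \tag{10}$$

The **Chord Mean Newton method (CMN)** is

$$x^+=x+s_1+s_2+\dots+s_{N-1}. \tag{11}$$

From now on, $\equiv$ denotes equality up to $O(\|u\|^N)$.

**Theorem 4.2:** CMN is an $r$-round method of order $2^r$ in which every mean in (4) and (5) is a harmonic mean of arithmetic means. No $r$-round method has a higher order. Hence $p_N(r)=2^r$.

**Proof.** Each of the $r-1$ values of $p$ takes one round. Each $s_n$ is a linear combination of vectors $-A^{-1}F(x)$ with $A$ an arithmetic mean. The coefficients sum to 1 for $n=1$ and, by (9), to 0 for $n\ge2$. So the nodes in (10) have the form (4) with $\tau=\theta_gt_a+(1-\theta_g)t_b\in(0,1]$, and (11) has the form (5). In both cases $M$ is a harmonic mean of arithmetic means.

We show by induction that $s_n\equiv\sigma_n$. This holds for $n=1$. Suppose that it holds for $n<p$, and put

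$$z(t)=\sum_{n<p}t^n\sigma_n. \tag{12}$$

Define $A(\xi,\eta)$ as $A^*(\xi,\eta)$ was defined, with $z(t)$ in place of $\sigma(tu)$. The terms of the integrand of degree less than $N$ in $u$ are polynomials of degree less than $N$ in $\theta$. The Gauss rule integrates them exactly. Hence, after normalization, $A_{ab}\equiv A(t_a,t_b)$.

Expand

$$A(\xi,\eta)^{-1}u=\sum_{i,j\ge0}S_{ij}\,\xi^i\eta^j .$$

The coefficient $S_{ij}$ is homogeneous of degree $i+j+1$ in $u$. So (9) and (10) give $s_{p+j}\equiv S_{p-1,j}$.

Since $z(t)-\sigma(tu)$ is divisible by $t^p$, the series $A$ and $A^*$ agree modulo the ideal $(\xi^p,\eta^p)$. So do their inverses. By (8), $S_{ij}=\sigma_{i+j+1}$ whenever $i,j<p$. Thus $s_{p+j}\equiv\sigma_{p+j}$ for $0\le j<p$, which completes the induction. It follows that $\Psi\equiv\sigma$, and Lemma 4.1 gives order at least $2^r$.

For the upper bound we use a chain system, a device familiar from complexity lower bounds [13]. On $\mathbb R^{r+1}$, with basis $\mathbf e_0,\dots,\mathbf e_r$, take

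$$G(v)=(v_0,\ v_1-v_0^2,\ \dots,\ v_r-v_{r-1}^2),\qquad u=h\mathbf e_0.$$

Let $V_0=\{0\}$ and $V_k=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{k-1})$. If $y\in V_{k-1}$, then $J(y)$ leaves $V_k$ invariant. So does every nested mean of such matrices, and so does its inverse.

By induction, the nodes of round $k$ lie in $V_{k-1}$, and $\Psi(u)\in V_r$. The last coordinate of $\Psi(u)$ is therefore 0, while that of $\sigma(u)$ is $h^{2^r}$. ∎

The next theorem shows that both means are needed.

**Theorem 4.3:** For every $r\ge1$,

(i) $p_H(r)=r+1$;

(ii) $r+1\le p_A(r)\le2+r(r-1)/2$, and the upper bound is attained for $r\le3$.

**Proof.** (i) This is the argument of [8, 9]. For $G(v)=\log(1+v)$ we have $J(v)^{-1}=1+v$. By induction on the rounds, the step of a purely harmonic $r$-round method is a polynomial of degree at most $r$ in $u$. Since $\sigma(u)=e^u-1$, the order is at most $r+1$.

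Conversely, differentiating $G(\sigma(tu))=tu$ shows that the curve (12) satisfies

$$J(z(t))^{-1}u=\sum_{n=1}^{p}n\sigma_nt^{n-1}+O(t^p). \tag{13}$$

Hence $\sigma_p\equiv\frac1p\sum_a\ell_{a,p-1}J(z(t_a))^{-1}u$ for $2\le p\le r$. Each harmonic round thus supplies one more term, which gives order $r+1$.

(ii) *Lower bound.* If $y=\sigma(u)+O(\|u\|^p)$ with $p\le N$, then the Gauss mean of $J$ on $[0,y]$ equals $A^*(1,0)+O(\|u\|^p)$. By (8), its step has error $O(\|u\|^{p+1})$. Starting from Newton's step, we get $p_A(r)\ge r+1$.

*Upper bound.* We construct a polynomial that vanishes at every purely arithmetic step but not at the solution. The claim is that for each $k\ge1$ there are

- a normalized polynomial map $G$ whose first component is $v_0$, and
- a homogeneous polynomial $P$ of degree $k$,

such that the following hold for $u=h\mathbf e_0$ and small $h$:

(a) $P(\Psi(u))=0$ for every purely arithmetic method with at most $k$ rounds;

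(b) $P(\sigma(u))=h^{1+k(k+1)/2}/k!$.

For $k=1$ the only step is $\Psi(u)=u$. We take $G=(v_0,v_1-v_0^2)$ and $P=v_1$.

Given $G$ and $P$ for $k$, define

$$K(y,z)=y_0\int_0^1P(z_0y-\theta y_0z)\,d\theta .$$

This polynomial is homogeneous of degree $k+1$ in $y$ and of degree $k$ in $z$. Write it as a finite sum $K(y,z)=\sum_iU_i(z)Q_i(y)$, with $U_i$ and $Q_i$ homogeneous of degrees $k$ and $k+1$.

For $z_0\ne0$, a change of variable gives

$$K(y+sz,z)=z_0^{k+1}\int_{-y_0/z_0}^{s}P(y+tz)\,dt .$$

Differentiating at $s=0$, we obtain the polynomial identity

$$\sum_iU_i(z)\,Q_i'(y)z=z_0^{k+1}P(y). \tag{14}$$

Now add one unknown $\omega_i$ for each $i$, and put

$$\tilde G(v,\omega)=\big(G(v),\ (\omega_i-Q_i(v))_i\big),\qquad\tilde P(v,\omega)=\sum_iU_i(v)\,\omega_i .$$

The map $\tilde G$ is normalized, and $\tilde P$ is homogeneous of degree $k+1$. The Jacobian of $\tilde G$ is block triangular and depends only on $v$. Consequently, the $v$-parts of the nodes and the step for $\tilde G$ are the nodes and the step of the same method for $G$.

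Consider a purely arithmetic method with at most $k+1$ rounds. Let its final mean have weights $\mu_j$ at nodes with $v$-parts $y^{(j)}$. Each $y^{(j)}$ is a multiple of the step of a purely arithmetic method with at most $k$ rounds. So $P(y^{(j)})=0$ by (a).

Let $(z,\omega)$ be the final step. The last rows of the linear system defining it read

$$\omega_i=\sum_j\mu_jQ_i'(y^{(j)})z.$$

By (14),

$$\tilde P(z,\omega)=z_0^{k+1}\sum_j\mu_jP(y^{(j)})=0 .$$

This proves (a) for $k+1$.

At the exact solution, $v=\sigma(u)$, $v_0=h$ and $\omega_i=Q_i(v)$. There

$$\tilde P=K(v,v)=h^{k+1}P(v)\int_0^1(1-\theta)^k\,d\theta=\frac{h^{k+1}P(v)}{k+1}.$$

This proves (b) for $k+1$, and the claim follows.

Take $k=r$, and let a purely arithmetic $r$-round method have order at least $p$. Both $\Psi(u)$ and $\sigma(u)$ are $O(h)$, and they differ by $O(h^p)$. Hence $P(\sigma(u))-P(\Psi(u))=O(h^{p+r-1})$. By (a) and (b), $p+r-1\le1+r(r+1)/2$, which is the stated bound.

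*Equality for $r\le3$.* The two bounds coincide for $r\le2$, so let $r=3$. A two-round arithmetic step with weights $\mu_j$ at the nodes $\tau_ju$ equals

$$u-m_1X_1u+(m_1^2X_1^2-m_2X_2)u+O(\|u\|^4),\qquad m_k=\sum_j\mu_j\tau_j^k .$$

The numbers $m_1,m_2$ can be chosen freely. Let $y$ be the step of MN, so that $\sigma(u)-y=O(\|u\|^3)$. By (7), $\sigma(u)-y$ is a fixed linear combination of two-round arithmetic steps $z$, up to $O(\|u\|^4)$.

For each such $z$, interpolation in $\tau$ expresses $G''(0)(z,\cdot)$, up to $O(\|u\|^4)$, as a combination of matrices $J(\tau z)$ with coefficient sum zero. So in round 3 we can add $\frac12G''(0)(\sigma(u)-y,\cdot)$, up to $O(\|u\|^4)$, to the Gauss mean on $[0,y]$. The result is an arithmetic mean equal to $A^*(1,0)+O(\|u\|^4)$. By (8), its step has order five. ∎

CMN averages many Jacobians before each inversion. In fact three Jacobians, combined as in (6), are enough. Call

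$$-\big[\lambda H(F'(a),F'(b))+(1-\lambda)F'(c)\big]^{-1}F(x) \tag{15}$$

a *Harmonic-Simpson step* with weight $\lambda$ and nodes $a,b,c$, which need not be distinct.

**Theorem 4.4:** Let $\Lambda\subset(0,1)$ be any nonempty open interval, for example a small one around $\frac13$. For every $r$ there is an $r$-round method of order $2^r$ in which each node, and the new iterate, is $x$ plus a fixed linear combination of steps (15) with $\lambda\in\Lambda$.

**Proof.** Round 1 gives $\sigma_1=u$, by taking $a=b=c=x$. Let $2\le p\le N/2$, and suppose that $\sigma_1,\dots,\sigma_{p-1}$ are congruent to fixed combinations of steps already computed. It suffices to obtain $\sigma_p,\dots,\sigma_{2p-1}$ in the same sense from one more round.

Up to congruence, we may use any normalized node $a=\sum_{n<p}a_n\sigma_n$ with real $a_n$ and $a_1\ne0$. Its coefficient sum is $a_1$, as the case $G(v)=v$ shows, so it has the form (4). Choose $b$ and $c$ in the same way. The matrix

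$$W=\big[\lambda H(J(a),J(b))+(1-\lambda)J(c)\big]^{-1}$$

is congruent to a polynomial of degree less than $N$ in each of the parameters $\lambda,a_n,b_n,c_n$. Evaluate it on a product grid with $N$ nonzero values of each parameter, taking those of $\lambda$ in $\Lambda$.

Let $\mathcal W$ be the linear space of matrix expressions congruent to fixed linear combinations of these values. By interpolation, $\mathcal W$ contains $W$ for all real parameter values, together with its derivatives in the parameters. We must show that $\sigma_n\in\mathcal Wu$ for $p\le n<2p$.

Write $H=H(J(a),J(b))$. At $\lambda=1$ we have $W+\partial_\lambda W=H^{-1}J(c)H^{-1}$. Substitute $2H^{-1}=J(a)^{-1}+J(b)^{-1}$, and subtract the two terms that arise from equal nodes. This gives

$$J(a)^{-1}J(c)J(b)^{-1}+J(b)^{-1}J(c)J(a)^{-1}\in\mathcal W .$$

With $z(t)$ as in (12), write $J(z(t))^{-1}=\sum_mR_mt^m$. Put $a=z(\xi)$ and $b=z(\eta)$, and take coefficients in $\xi,\eta,c_1,\dots,c_{p-1}$. We obtain

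$$R_iXR_j+R_jXR_i\in\mathcal W \tag{16}$$

for $X=I$, and for every $X=G^{(k)}(0)(\sigma_{n_1},\dots,\sigma_{n_{k-1}},\cdot)$ with $k\ge2$ and all $n_\nu<p$. By (13), the matrices $L_n=R_{n-1}/n$ satisfy $L_nu=\sigma_n$ for $1\le n\le p$.

Let $B=G^{(k)}(0)(\cdot,\cdot,\sigma_{n_3},\dots,\sigma_{n_k})$ with all $n_\nu<p$. This bilinear map is symmetric. For $1\le i,j,l<p$, put

$$T_1=L_iB(\sigma_j,\sigma_l),\qquad T_2=L_jB(\sigma_i,\sigma_l),\qquad T_3=L_lB(\sigma_i,\sigma_j).$$

With $X=B(\sigma_l,\cdot)$, relation (16) gives

$$T_1+T_2=(L_iXL_j+L_jXL_i)u\in\mathcal Wu.$$

In the same way, $T_1+T_3$ and $T_2+T_3$ lie in $\mathcal Wu$. Hence $T_1\in\mathcal Wu$.

Finally, we use the Newton step for power series, as in [14]. Let

$$\rho(t)=tu-G(z(t))=\sum_{n\ge p}\rho_nt^n.$$

Then $\rho_p=\sigma_p$, and each $\rho_n$ is a fixed combination of vectors $B(\sigma_j,\sigma_l)$ of the above kind. Since $\sigma(tu)-z(t)=J(z(t))^{-1}\rho(t)+O(t^{2p})$, we have

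$$\sigma_n=\sum_{m=0}^{n-p}R_m\rho_{n-m}\qquad(p\le n<2p).$$

The terms with $m\le p-2$ are combinations of vectors $T_1$. The only other term is $R_{p-1}\rho_p=\frac1pR_{p-1}^2u$. It lies in $\mathcal Wu$ by (16) with $X=I$. ∎

Both constructions use negative weights. With real nodes this is unavoidable already for $r=2$, and HSN lies on the boundary of what positive weights permit.

**Theorem 4.5:** Let a two-round method with real nodes and only positive weights have order at least three. Then for $d=1$,

$$e^+=(\beta c_2^2+\gamma c_3)e^3+O(e^4),\qquad 3\beta+4\gamma\ge2,$$

where $\beta$ and $\gamma$ depend only on the method. In particular, the order is exactly three. If $\gamma=0$, then $\beta\ge\frac23$, which is the value for HSN.

**Proof.** The normalized nodes are $\tau_iu$. Let $\mu_i\ge0$ be the partial derivatives of the final mean $M$ at $(1,\dots,1)$. They sum to 1. The inequality between the harmonic and arithmetic means gives, by induction on the nesting,

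$$\Big(\sum_i\mu_i/g_i\Big)^{-1}\le M(g_1,g_2,\dots)\le\sum_i\mu_ig_i\qquad(g_i>0). \tag{17}$$

Put $m_k=\sum_i\mu_i\tau_i^k$ and $g_i=J(\tau_iu)$. Then

$$M=1+m_1X_1+m_2X_2-qX_1^2+O(u^3)$$

for a constant $q$ depending only on the method. The left side of (17) has the same expansion with $m_2-m_1^2$ in place of $q$. Hence $q\le m_2-m_1^2$.

By (7), order three forces $m_1=\frac12$, and then

$$\Psi(u)-\sigma(u)=\big(q-\tfrac14\big)X_1^2u+\big(\tfrac13-m_2\big)X_2u+O(u^4). \tag{18}$$

To leading order, $u=-e$, $X_1=-2c_2e$ and $X_2=3c_3e^2$. Thus $\beta=1-4q\ge2-4m_2$ and $\gamma=3m_2-1$, which gives the inequality. ∎

Complex nodes remove the need for weights altogether.

**Theorem 4.6:** For holomorphic systems on $\mathbb C^d$, allow complex $\tau$ in (4). Then the upper bounds in (3) remain valid, and order $2^r$ is attained by an $r$-round method in which every mean has equal weights.

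**Proof.** Lemma 4.1, the proof of Theorem 4.2 and the upper bound proofs in Theorem 4.3 hold unchanged over $\mathbb C$.

Regard a normalized mean as a function $M(u)$, with $M(0)=I$. Multiplying every $\tau$ in its construction by $\zeta\in\mathbb C$ produces $M(\zeta u)$ in the same number of rounds.

Consider a weighted mean $\sum_{i=1}^mw_iM_i$. By Newton's identities and the fundamental theorem of algebra, there are $\zeta_{i1},\dots,\zeta_{iN}\in\mathbb C$ with

$$\frac1N\sum_\nu\zeta_{i\nu}^{\,j}=mw_i\qquad(1\le j\le N).$$

Comparing homogeneous terms gives

$$\frac1{mN}\sum_{i,\nu}M_i(\zeta_{i\nu}u)\equiv\sum_iw_iM_i(u).$$

The same identity for the inverses $M_i^{-1}$ deals with harmonic means.

Replace the means of CMN in this way, in the order in which they are formed. Congruent means give congruent nodes and Jacobians, so the final step is still congruent to $\sigma(u)$. ∎

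## V. Numerical Examples

All entries in this section are exact. **Table 1** lists the orders given by Theorems 4.2 and 4.3.

**Table 1**

| Rounds $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| Harmonic only | 2 | 3 | 4 | 5 | 6 | 7 | 11 |
| Arithmetic only | 2 | 3 | 5 | ≤ 8 | ≤ 12 | ≤ 17 | ≤ 47 |
| Nested | 2 | 4 | 8 | 16 | 32 | 64 | 1024 |

To see the doubling, take $G(v)=v-v^2$. The coefficients of $\sigma(u)$ are the Catalan numbers $1,1,2,5,14,42,132,429,\dots$, and $A(\xi,\eta)=1-z(\xi)-z(\eta)$.

After two rounds, $z(t)=tu+t^2u^2+2t^3u^3$. **Table 2** gives the numbers $S_{ij}/u^{i+j+1}$ of the third round. The row $i=3$ contains the next four Catalan numbers. The row $i=4$ lies outside the range $i,j<p$ and no longer gives them.

**Table 2**

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $i=0$ | 1 | 1 | 2 | 5 |
| $i=1$ | 1 | 2 | 5 | 14 |
| $i=2$ | 2 | 5 | 14 | 42 |
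| $i=3$ | **5** | **14** | **42** | **132** |
| $i=4$ | 9 | 32 | 107 | 359 |

**Table 3** gives the constants of Theorem 4.5. The methods MN, HN and HSN attain its bound.

**Table 3**

| | AN | SN | MN | HN | HSN |
|---|---|---|---|---|---|
| $\beta$ | 1 | 1 | 1 | 0 | 2/3 |
| $\gamma$ | 1/2 | 0 | −1/4 | 1/2 | 0 |
| $3\beta+4\gamma$ | 5 | 3 | 2 | 2 | 2 |

Expansion (18) also holds for systems, because $X_1^2$ is the only matrix product in it. Hence the combination

$$x^+=3x^+_{\rm HSN}-2x^+_{\rm SN}$$

has order four. It is a nested mean method with one negative weight, and it uses exactly the evaluations of HSN.

## VI. Discussion

For systems, and with real weights, either mean alone gives an order that grows at most quadratically with the number of rounds. One level of nesting doubles the order in every round, and deeper nesting cannot improve on this.

The upper bounds for $p_A$ and $p_N$ use systems whose size grows with $r$. For a single equation the $X_j$ commute. Interpolating $(1+\sum_jm_jX_j)^{-1}$ in the freely chosen moments $m_j$ then yields every monomial in the $X_j$, to any prescribed accuracy. So for $d=1$, two rounds of nested means reach any order. Either mean alone still stops at order three in two rounds, as $\log(1+v)$ and $v-v^2$ show.

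These results concern attainable order, and no gain in efficiency is claimed. CMN uses up to $1+(r-1)8^r/2$ Jacobians. Outside the class of mean methods, doubling is easy: one can rebuild the residual by quadrature and take another Newton step. Theorems 4.2 and 4.4 reach the same order although every linear system solved has the original right-hand side $F(x)$ and a positively weighted mean of Jacobians as its matrix.

Two questions are not settled here. The first is the exact value of $p_A(r)$ for $r\ge4$. The second is the maximal order for $r\ge3$ when the nodes are real and all weights are positive.
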